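# How Many Regressions Does Efficient Off-Policy Evaluation Need in Linear Markov Decision Processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Markov decision process (MDP), every function of the next state has a conditional mean that is linear in $d$ known features. Least-squares methods for off-policy evaluation exploit this for one function, whereas the semiparametrically efficient estimator may exploit it for all of them. We study how many such regression targets are needed to approach the efficiency bound. Suppose the probabilities of entering any given state differ by a factor of at most $\kappa$. As $d$ grows, the worst-case number of targets needed for relative efficiency $1-\varepsilon$ is $d^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$. We determine the exponent up to rounding and a factor $\pi/2$, and we find the first two steps of the trade-off exactly. The upper bound is attained by an explicit one-step estimator. The lower bound holds even when the targets are chosen with full knowledge of the MDP.

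## 1. Introduction

Off-policy evaluation (OPE) estimates the value of one policy from data logged under another. When there are many states, it is common to assume that the MDP is linear in a known feature map (Jin et al., 2020; Duan et al., 2020). Xie, Yang and Zhang (2023) derived the semiparametric efficiency bound under this assumption and gave an estimator that attains it.

Linearity is really a long list of assumptions. For each function $f$ of the next state, it says that the regression of $f(s')$ on the features is correctly specified. Least-squares temporal difference learning (LSTD; Bradtke & Barto, 1996) and its variance-weighted versions (Min et al., 2021) rely, to first order, on one item of the list, namely the value function. The efficient influence function divides by the transition probability, and can therefore involve as many items as there are states. Every restriction that an estimator exploits is also a source of bias if it fails. This leads to the following question:

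> *How many of the regression restrictions of a linear MDP must an estimator use to come close to the efficiency bound, and which ones?*

The answer is governed by the dimension $d$ and by the largest ratio $\kappa$ between two probabilities of entering the same state. Put $\eta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Our contributions are the following.

- **Sufficiency.** For each $j\ge1$, an explicit set of $O(d^{j-1})$ targets gives relative efficiency at least $\tanh^2(j\eta)$ (Theorem 3.3). This guarantee is free of the number of states, the discount factor and the coverage of the data.
- **Necessity.** As $d\to\infty$, no choice of $o(d^j)$ targets can guarantee more than $\tanh^2(\lceil\pi j/2\rceil\eta)$. For $j=1,2$, none can guarantee more than $\tanh^2(j\eta)$, so the first two steps are exact (Theorem 3.4 and Corollary 3.5).
- **Estimation and inference.** A one-step estimator attains the guarantee of Theorem 3.3 and yields valid confidence intervals (Theorem 4.1).

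### 1.1. Additional Related Work

**Efficient OPE.** The closest work is Xie et al. (2023). They compare their bound with the nonparametric bound of Kallus & Uehara (2022), and compare their estimator with the direct method by simulation. Duan et al. (2020) and Min et al. (2021) analyze unweighted and variance-weighted regression. These works describe the two ends of the trade-off studied here. Other gaps between model-free and model-based methods appear in Tu & Recht (2019), Sun et al. (2019) and Cheikhi & Russo (2024). Predicting selected functions of the next state is the idea behind auxiliary tasks (Jaderberg et al., 2017) and value equivalence (Grimm et al., 2020). We know of no earlier bound on the number of such functions that efficiency requires.

**Semiparametric statistics.** It is classical that efficiency bounds can be approached by adding moment restrictions (Chamberlain, 1987; Newey, 1988; Hristache & Patilea, 2011). Our question is how many are needed under the best possible choice. The linear transition model is closely related to mixtures with known mixing weights, for which Ma & Wang (2012) identified the efficient estimator. The case $j=1$ of Theorem 3.3 is a form of the Kantorovich bound on the inefficiency of least squares (see Bloomfield & Watson, 1975).

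**Techniques.** The upper bound applies Chebyshev iteration (Golub & Varga, 1961) to a conditional variance operator. The lower bound borrows two ideas from communication complexity: correlating with a matrix of small spectral norm, and composing a symmetric function with Hadamard matrices (Razborov, 2003; Klauck, 2007; Shi & Zhu, 2009; Sherstov, 2011). Those arguments may choose any hard distribution on the entries. Here the error norm is dictated by the transition kernel, which calls for a different hard function.

## 2. Preliminaries

**Linear MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite sets of any size, write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$, and fix $\gamma\in(0,1)$. A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$ and spans $\mathbb R^d$. The MDP is linear if its transition kernel and expected reward satisfy
$$P(s'\mid x)=\phi(x)^\top\nu_0(s'),\qquad R(x)=\phi(x)^\top\omega_0 .$$
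Let $L=\{\phi^\top\theta:\theta\in\mathbb R^d\}$, which contains the constants. All variances below depend on $\phi$ only through $L$, so we impose no norm constraints on $\nu_0$ or $\omega_0$.

**Off-policy evaluation.** We observe $n$ independent pairs $(x_i,s_i')$ with $x_i\sim\mu$ and $s_i'\sim P(\cdot\mid x_i)$. Let $V$ be the discounted value function of a known target policy $\pi^e$. The estimand $v=v(P)$ is the mean of $V$ under a known initial distribution. Let $w$ be the ratio of the normalized discounted state-action occupancy of $\pi^e$ to $\mu$. Let $\Pi$ be the orthogonal projection onto $L$ in $\mathcal L_2(\mu)$, and set
$$u=\frac{\gamma}{1-\gamma}\,\Pi w .$$
Since our question concerns transitions, we take $R$ to be known. Remark 3.8 covers noisy rewards.

**Semiparametric theory.** A mean-zero function $\psi$ is a *gradient* in a model if its covariance with every score equals the corresponding derivative of $v$. The *efficiency bound* is the smallest variance of a gradient, and no regular estimator has a smaller asymptotic variance. An asymptotically linear estimator is regular if and only if its influence function is a gradient (van der Vaart, 2000, Chapter 25).

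For $h:\mathcal X\times\mathcal S\to\mathbb R$, write
$$Ph(x)=\sum_{s'}P(s'\mid x)h(x,s'),\qquad \bar h=h-Ph,\qquad \sigma^2(h)=\mathbb E[\bar h(x,s')^2].$$
We write $g\otimes f$ for $(x,s')\mapsto g(x)f(s')$, and use the same symbol for spans of such products.

**Theorem 2.1** (Xie et al., 2023, transition part of Theorem 3.4). *Let*
$$\Delta(s')=\sum_x\mu(x)\frac{\phi(x)\phi(x)^\top}{P(s'\mid x)},\qquad P_\Delta(f)=\sum_{s'}\Delta(s')^{-1}f(s'),\qquad \Phi=\frac{\mathbb E[w\phi]}{1-\gamma}.$$
*The efficiency bound in the linear MDP model is*
$$\mathcal V_{\rm lin}=\gamma^2\Phi^\top\{P_\Delta(V^2)-P_\Delta(V)P_\Delta(1)^{-1}P_\Delta(V)\}\Phi .$$

Our proofs use a variational form of this quantity, which we derive directly.

## 3. Semiparametric Efficiency with Few Regression Targets

Fix $\kappa>1$. An *instance* consists of a linear MDP, its feature map, $\mu$, $\pi^e$ and the initial distribution.

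**Assumption 3.1.** All entries of $\mu$ and $P$ are positive, $V$ is not constant, and
$$P(s'\mid x)\le\kappa\,P(s'\mid\tilde x)\qquad\text{for all }x,\tilde x,s'.$$

Let $\mathfrak M(d,\kappa)$ be the class of instances that satisfy this assumption and have feature dimension at most $d$.

A *target space* is a linear space $F\subseteq\mathbb R^{\mathcal S}$ containing $1$ and $V$. We say that it has $\dim F-1$ targets. It defines the model
$$\mathcal F_F=\{(\mu',P'):P'f\in L\text{ for all }f\in F\}.$$
Let $\mathcal V(F)$ be the efficiency bound in $\mathcal F_F$ at the true instance. It is nonincreasing in $F$, and $\mathcal V(\mathbb R^{\mathcal S})=\mathcal V_{\rm lin}$.

**Proposition 3.2.** *(i) The gradients in $\mathcal F_F$ are the functions $\bar h$ with $h\in u\otimes V+L^\perp\otimes F$. Hence*
$$\mathcal V(F)=\min\{\sigma^2(h):h\in u\otimes V+L^\perp\otimes F\}.\tag{1}$$
*(ii) Suppose an estimator is regular in the linear MDP model and has influence function*
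$$\sum_{i=1}^k g_i(x)\{f_i(s')-Pf_i(x)\}\tag{2}$$
*for some functions $g_i,f_i$. Then $F=\operatorname{span}(1,f_1,\dots,f_k)$ contains $V$, and the asymptotic variance is at least $\mathcal V(F)$.*

The proof is in Appendix A.1. Part (ii) shows that $\mathcal V(F)$ limits every way of weighting and combining the residuals of $k$ regressions. With the single target $V$, formula (1) gives the variance of optimally weighted least squares,
$$\gamma^2\Phi^\top\{\mathbb E[\phi\phi^\top/\operatorname{var}(V(s')\mid x)]\}^{-1}\Phi .$$

The efficiency that $k\ge1$ targets can guarantee is
$$e(d,\kappa,k)=\inf_{\mathfrak M(d,\kappa)}\ \sup_{\dim F\le k+1}\ \frac{\mathcal V_{\rm lin}}{\mathcal V(F)} .$$
The targets may depend on the instance in any way.

To describe a good choice, let
$$\rho(s')=\min_xP(s'\mid x),\qquad b(s')=\nu_0(s')/\rho(s').$$
We call $b(s')$ the *predecessor feature* of $s'$, because the law of $x$ given $s'$ is proportional to $\mu(x)\phi(x)^\top b(s')$. Misra et al. (2020) use this backward law for state abstraction. Define
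$$F_\ell=\{q_1(b)+V\,q_2(b):q_1,q_2\text{ polynomials of degree at most }\ell\}.$$

**Theorem 3.3.** *For every instance in $\mathfrak M(d,\kappa)$ and every integer $j\ge1$, we have $\mathcal V_{\rm lin}/\mathcal V(F_{j-1})\ge\tanh^2(j\eta)$. Consequently,*
$$e(d,\kappa,k)\ge\tanh^2(j\eta)\qquad\text{whenever}\qquad k\ge2\binom{d+j-1}{j-1}-1 .$$

The proof is in Appendix A.2. One might hope that targets tailored to the instance, such as leading singular vectors of the efficient influence function, would do much better than polynomials. The next theorem rules this out in the worst case. Let
$$j^*=j\quad\text{for }j\in\{1,2\},\qquad j^*=\lceil\pi j/2\rceil\quad\text{for }j\ge3 .$$

**Theorem 3.4.** *For all $\kappa>1$ and all integers $d\ge4$ and $j,k\ge1$,*
$$\sqrt{e(d,\kappa,k)}\le\tanh(j^*\eta)+\sqrt{\kappa k}\left(\frac{8j^2}{d-3}\right)^{j/2}.$$

The proof is in Appendix B. It reduces the problem to approximating the entrywise reciprocal of a positive low-rank matrix by a matrix of rank $k$. We then construct a matrix of rank at most $d-2$ whose reciprocal has a substantial component spread evenly over order $d^j$ singular directions.

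Let $k^*(d,\kappa,\varepsilon)$ be the smallest $k\geq 1$ with $e(d,\kappa,k)\ge1-\varepsilon$.

**Corollary 3.5.** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$, and let $d\to\infty$.*

*(i) The first two steps of the trade-off are*
$$e(d,\kappa,k)\to\begin{cases}\dfrac{4\kappa}{(\kappa+1)^2}&\text{if }1\le k=o(d),\\[3mm]\dfrac{16\kappa(\kappa+1)^2}{(\kappa^2+6\kappa+1)^2}&\text{if }2d+1\le k=o(d^2).\end{cases}$$

*(ii) Let $\ell=\lceil\eta^{-1}\operatorname{arcosh}(\varepsilon^{-1/2})\rceil-1$ and $\ell'=\max\{\min(\ell,2),\lfloor2\ell/\pi\rfloor\}$. There are constants $c,C>0$, depending only on $\kappa$ and $\varepsilon$, such that*
$$c\,d^{\ell'}\le k^*(d,\kappa,\varepsilon)\le C\,d^{\ell}.$$
*Both exponents are of order $\sqrt\kappa\log(1/\varepsilon)$, uniformly over $\kappa\ge4$ and $\varepsilon\le1/4$.*

Thus the guarantee improves in jumps. In the limit, $d^{0.99}$ targets guarantee no more than one target, and $d^{1.99}$ targets guarantee no more than $2d+1$.

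Some restriction like the ratio bound in Assumption 3.1 is unavoidable.

**Proposition 3.6.** *(i) As $d\to\infty$, $e(d,d^2,k)=O(1/d)$ uniformly over $k\le2^{\sqrt d/6}$.*

*(ii) If $\kappa\to\infty$ and $k=o(\sqrt\kappa)$, then $e(5,\kappa,k)\to0$.*

The backward-looking nature of the targets also matters. Let $F_{\rm fwd}$ be the space of all functions of $(\phi(s',\cdot),\pi^e(\cdot\mid s'))$. It contains the next-state features, the successor features, and all moments of the return under $\pi^e$. In particular, it contains every target that linear Bellman completeness provides.

**Proposition 3.7.** *For every $d\ge4$,*
$$\inf_{\mathfrak M(d,\kappa)}\frac{\mathcal V_{\rm lin}}{\mathcal V(F_{\rm fwd})}=\frac{4\kappa}{(\kappa+1)^2}.$$

All these targets together therefore guarantee no more than $V$ alone. The last three results are proved in Appendix B.4.

*Remark 3.8.* Suppose rewards are noisy, have a linear mean, and are independent of $s'$ given $x$. The reward and transition scores are then orthogonal, so the reward term of Xie et al. (2023, equation (7)) is added to every $\mathcal V(F)$. This can only increase the ratio in Theorem 3.3. On each hard instance the added term vanishes with the noise level, so the worst-case bounds are unchanged.

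## 4. Estimation and Inference with Few Regression Targets

We now give the gradient behind Theorem 3.3. Consider the inner product space
$$\mathcal H=\Big\{h:\sum_{s'}\rho(s')h(x,s')=0\text{ for all }x\Big\},\qquad\langle g,h\rangle=\sum_{x,s'}\mu(x)\rho(s')g(x,s')h(x,s').$$
Let $h_1=u\otimes(V-c_V)$, with the constant $c_V$ chosen so that $h_1\in\mathcal H$. Letting $\Pi$ act on the variable $x$, define
$$\Gamma h(x,s')=\phi(x)^\top b(s')\,\bar h(x,s'),\qquad Jh=h-\Pi h+\frac{\langle h,h_1\rangle}{\|h_1\|^2}h_1,\qquad B=J\Gamma .$$
Let $T_j$ be the Chebyshev polynomial of the first kind, and note that $T_j(\frac{\kappa+1}{\kappa-1})=\cosh(j\eta)$. Define
$$q_j(t)=\frac1t\left\{1-\frac{T_j\big(\frac{\kappa+1-2t}{\kappa-1}\big)}{\cosh(j\eta)}\right\},\qquad h_j=\frac{\|h_1\|^2}{\langle h_1,q_j(B)h_1\rangle}\,q_j(B)h_1 .\tag{3}$$
Here $q_j$ is a polynomial of degree $j-1$, so the notation is consistent at $j=1$.

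> **Algorithm 1** Chebyshev One-Step Estimator
>
> **Input:** data, $\phi$, $R$, $\pi^e$, initial distribution, $\gamma$, ratio bound $\kappa$, order $j$.
>
> 1. Let $\hat\mu$ be the empirical law of the $x_i$. Set $\hat P=\phi^\top\hat\nu$, where $\hat\nu(s')=\{\sum_i\phi(x_i)\phi(x_i)^\top\}^{-1}\sum_i\phi(x_i)\mathbb I(s_i'=s')$.
> 2. Compute $\hat h_j$ from (3), with $(\hat\mu,\hat P)$ in place of $(\mu,P)$.
> 3. Set $\hat\psi_i=\hat h_j(x_i,s_i')-\hat P\hat h_j(x_i)$.
>
> **Output:** $\hat v_j=v(\hat P)+\frac1n\sum_i\hat\psi_i$ and $\hat\sigma_j^2=\frac1n\sum_i\hat\psi_i^2$.

These steps are well defined with probability tending to one, and the output may be set arbitrarily otherwise. For $j=1$ the correction vanishes by the normal equations, and $\hat v_1$ is the LSTD estimator.

**Theorem 4.1.** *At every instance in $\mathfrak M(d,\kappa)$, the estimator $\hat v_j$ is asymptotically linear with influence function $\bar h_j$, and is regular in $\mathcal F_{F_{j-1}}$. Its asymptotic variance satisfies*
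$$\sigma^2(h_j)\le\coth^2(j\eta)\,\mathcal V_{\rm lin}.$$
*The interval $\hat v_j\pm z_{1-\alpha/2}\hat\sigma_j/\sqrt n$, where $z_{1-\alpha/2}$ is the standard normal quantile, has asymptotic coverage $1-\alpha$.*

The proof is in Appendix A.3. Regularity in the larger model means that violations of linearity of order $n^{-1/2}$ cause no asymptotic bias, provided the regressions in $F_{j-1}$ remain correctly specified.

## 5. Numerical Illustration

Table 1 evaluates Theorems 3.3 and 3.4. Its entries come from the formulas and involve no simulation.

*Table 1.* Worst-case efficiency of the best $k$ targets as $d\to\infty$. An interval contains all limit points.

| Number of targets | $\kappa=4$ | $\kappa=9$ | $\kappa=100$ |
|---|---|---|---|
| $1\le k=o(d)$ | 0.640 | 0.360 | 0.039 |
| $2d+1\le k=o(d^2)$ | 0.952 | 0.779 | 0.145 |
| $d^2+3d+1\le k=o(d^3)$ | [0.994, 1] | [0.939, 0.997] | [0.289, 0.583] |

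For example, at $\kappa=9$ it takes $\Theta(d)$ targets to guarantee 40% efficiency and $\Theta(d^2)$ targets to guarantee 80%.

## 6. Concluding Remarks

When transition ratios are bounded, the efficiency gain from linearity is nearly exhausted by polynomially many restrictions, however large the state space. Polynomials in the predecessor feature achieve the best worst-case exponent up to rounding and a factor $\pi/2$.

Two questions remain. First, we have not closed that factor for $j\ge3$, and we do not know which of the two bounds is closer to the truth. Second, Algorithm 1 chooses its targets from a pilot estimate of $\nu_0$, and its analysis is for a fixed instance. The finite-sample cost of learning good targets is not addressed here.

## A. Efficiency Bounds and Estimation

### A.1. Proof of Proposition 3.2

**Part (i).** Since $\mu$ and $P$ are positive, $\mathcal F_F$ is locally an open subset of an affine space. Its scores are $\dot\mu/\mu+\dot P/P$, where $\sum_x\dot\mu(x)=0$ and $\dot P$ ranges over
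$$\mathcal T_F=\{\dot P:\dot P1=0,\ \dot Pf\in L\text{ for all }f\in F\}.$$
Consider the nondegenerate pairing
$$[\dot P,h]=\sum_{x,s'}\mu(x)\dot P(s'\mid x)h(x,s').$$
By its definition, $\mathcal T_F$ is the annihilator of $\mathbb R^{\mathcal X}\otimes1+L^\perp\otimes F$.

Differentiating the Bellman equation gives
$$Dv[\dot P]=\frac{\gamma}{1-\gamma}\sum_x\mu(x)w(x)\,\dot PV(x)=[\dot P,u\otimes V],$$
where the second equality uses $\dot PV\in L$.

A mean-zero $\psi$ is orthogonal to all scores $\dot\mu/\mu$ exactly when $P\psi=0$. It has the required covariance with all scores $\dot P/P$ exactly when $\psi-u\otimes V$ annihilates $\mathcal T_F$. The latter means that
$$\psi-u\otimes V\in\mathbb R^{\mathcal X}\otimes1+L^\perp\otimes F .$$
Together these two conditions give (i).

**Part (ii).** The function $\psi$ in (2) lies in $\mathbb R^{\mathcal X}\otimes F$. By (i) applied to $\mathbb R^{\mathcal S}$, we can write $\psi=u\otimes V+g+c\otimes1$ with $g\in L^\perp\otimes\mathbb R^{\mathcal S}$. Applying $\Pi$ shows that $u\otimes V\in L\otimes F$. Since $\mathbb Eu=\gamma/(1-\gamma)\ne0$, we get $V\in F$. Hence $g\in\mathbb R^{\mathcal X}\otimes F$, and so $g=(I-\Pi)g\in L^\perp\otimes F$. Thus $\psi$ is a gradient in $\mathcal F_F$. □

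### A.2. Proof of Theorem 3.3

We use the notation of Section 4.

**Bounding the variance operator.** Since $\rho\,\phi^\top b=P$, the operator $\Gamma$ maps $\mathcal H$ into itself, and $\langle g,\Gamma h\rangle=\mathbb E[\bar g\bar h]$. It is therefore self-adjoint, with
$$\langle h,\Gamma h\rangle=\sigma^2(h)=\sum_x\mu(x)\min_{c\in\mathbb R}\sum_{s'}P(s'\mid x)\{h(x,s')-c\}^2 .$$
If $P(\cdot\mid x)$ is replaced by $\rho$, the minimum is attained at $c=0$ and the right side becomes $\|h\|^2$. Since $\rho\le P(\cdot\mid x)\le\kappa\rho$, we obtain $I\preceq\Gamma\preceq\kappa I$.

**Rewriting the efficiency bound.** On $\mathcal H$, the map $\Pi$ is an orthogonal projection and $\Pi h_1=h_1\ne0$. So $J$ is the orthogonal projection onto $\mathcal K=\mathbb Rh_1\oplus\ker\Pi$. We regard $B$ as an operator on $\mathcal K$, where it is self-adjoint with spectrum in $[1,\kappa]$.

Centering in $s'$ with respect to $\rho$ preserves both $\sigma^2$ and the space $L^\perp\otimes\mathbb R^{\mathcal S}$. Hence (1) and the Cauchy–Schwarz inequality give
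$$\mathcal V_{\rm lin}=\min\{\langle h,Bh\rangle:h\in\mathcal K,\ \langle h,h_1\rangle=\|h_1\|^2\}=\frac{\|h_1\|^4}{\langle h_1,B^{-1}h_1\rangle}>0.\tag{4}$$

**Computing the efficiency.** Let $\theta=1/\cosh(j\eta)$. For $t\in[1,\kappa]$ we have $|tq_j(t)-1|\le\theta<1$. In particular $q_j(B)$ is positive definite, so $h_j$ is well defined.

Let $Y$ be a random eigenvalue of $B$. It takes the value $t$ with probability proportional to $t^{-1}$ times the squared norm of the projection of $h_1$ onto the $t$-eigenspace. Put $U=Yq_j(Y)$. By (3) and (4),
$$\frac{\mathcal V_{\rm lin}}{\sigma^2(h_j)}=\frac{\langle h_1,q_j(B)h_1\rangle^2}{\langle h_1,B^{-1}h_1\rangle\,\langle h_1,Bq_j(B)^2h_1\rangle}=\frac{(\mathbb EU)^2}{\mathbb EU^2}.$$
Since $(U-1)^2\le\theta^2$,
$$\mathbb EU^2\le2\,\mathbb EU-(1-\theta^2)\le\frac{(\mathbb EU)^2}{1-\theta^2}.$$
Therefore
$$\mathcal V_{\rm lin}/\sigma^2(h_j)\ge1-\theta^2=\tanh^2(j\eta).\tag{5}$$

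**Counting the targets.** Let $\mathcal H_\ell=\mathcal H\cap(\mathbb R^{\mathcal X}\otimes F_\ell)$. Then $h_1\in\mathcal H_0$, and $J$ preserves each $\mathcal H_\ell$. The operator $\Gamma$ subtracts a function of $x$ and then multiplies by a linear function of $b(s')$, so it maps $\mathcal H_\ell$ into $\mathcal H_{\ell+1}$. It follows that $h_j\in\mathcal H_{j-1}$.

The normalization in (3) gives $h_j-h_1\in\ker\Pi$, and hence $h_j-h_1\in L^\perp\otimes F_{j-1}$. Also $h_1$ differs from $u\otimes V$ by a function of $x$. Thus $\bar h_j$ is a gradient in $\mathcal F_{F_{j-1}}$, and $\mathcal V(F_{j-1})\le\sigma^2(h_j)$. Finally, $\dim F_{j-1}\le2\binom{d+j-1}{j-1}$. □

### A.3. Proof of Theorem 4.1

Let $\tilde P$ be the empirical transition kernel. Each of $\hat\mu-\mu$, $\tilde P-P$ and $\hat P-P$ is $O_p(n^{-1/2})$. The rows of $\hat P$ sum to one because $1\in L$, so $\hat P-P\in\mathcal T_{\mathbb R^{\mathcal S}}$.

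The quantities $\rho,b,V,u,\Pi$ are continuous in $(\mu,P)$, and all denominators in the definition of $h_j$ are positive at the truth. Hence $\hat h_j\to h_j$ in probability. It follows that
$$\frac1n\sum_i\hat\psi_i=\sum_{x,s'}\hat\mu(x)(\tilde P-\hat P)(s'\mid x)\,\hat h_j(x,s')=\frac1n\sum_i\bar h_j(x_i,s_i')-[\hat P-P,h_j]+o_p(n^{-1/2}).$$
Since $v$ is smooth and $\bar h_j$ is a gradient,
$$v(\hat P)-v=[\hat P-P,h_j]+o_p(n^{-1/2}).$$
Adding the two displays proves asymptotic linearity. Regularity holds because $\bar h_j$ is a gradient in $\mathcal F_{F_{j-1}}$, and the variance bound is (5). Finally, $\hat\sigma_j^2\to\sigma^2(h_j)>0$ in probability, so Slutsky's theorem gives the coverage. □

## B. Lower Bounds on the Number of Targets

For a matrix $G$ indexed by $\mathcal Z\times\mathcal Z$, let $\operatorname{Av}[G]$ be the average of its entries. Let $\|G\|_\circ$ be its spectral norm divided by $|\mathcal Z|$. In this appendix, products, powers and quotients of matrices are entrywise.

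A matrix of rank at most $k$ has nuclear norm at most $\sqrt k$ times its Frobenius norm. Therefore, for every matrix $\Psi$,
$$|\operatorname{Av}[\Psi G]|\le\sqrt k\,\|\Psi\|_\circ\operatorname{Av}[G^2]^{1/2}\qquad\text{if }\operatorname{rank}G\le k.\tag{6}$$

### B.1. From Positive Matrices to Linear MDPs

**Lemma B.1.** *Let $W$ be a positive square matrix whose rows and columns are all rearrangements of one list. Suppose $\max W\le\kappa\min W$ and $\operatorname{rank}W\le d-2$. Put $\lambda=\operatorname{Av}[1/W]$. Then, for every matrix $\Psi$ of the same size,*
$$\sqrt{e(d,\kappa,k)}\le D:=\sqrt{\frac{\operatorname{Av}[(1-\Psi)^2/W]}{\lambda}}+\frac{\sqrt k\,\|\Psi\|_\circ}{\sqrt{\lambda\min W}} .$$

*Proof.* The quantity $D$ is unchanged by rescaling $W$, so assume $\operatorname{Av}[W]=1$.

**Constructing the instance.** States are $s=(z,\xi)\in\mathcal Z\times\{\pm1\}$ and actions are $a=(t,\iota)\in\mathcal Z\times\{0,1\}$. Set
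$$P(z',\xi'\mid s,a)=\frac{W(t,z')}{2|\mathcal Z|},\qquad R(s,a)=\frac{2+\xi}{4}.$$
Let $L$ be spanned by $\xi$, $\iota$ and the functions $t\mapsto W(t,z')$ for $z'\in\mathcal Z$. It has dimension $d'\le d$, and it contains $1$ because the row sums of $W$ are equal. Choose a basis $1,g_2,\dots,g_{d'}$ of $L$, shifted and scaled so that $0\le g_i\le1/d'$. Then $\phi=(1-\sum_ig_i,g_2,\dots,g_{d'})$ is a simplex-valued feature map for which the MDP is linear.

Under $\mu$, let $s$, $t$ and $\iota$ be independent, with $s,t$ uniform and $\iota\sim\operatorname{Bernoulli}(\beta)$ for some $\beta\in(0,1)$. The target policy draws $t$ uniformly and sets $\iota=1$. The initial state is uniform.

Under the target policy the next state is uniform, whatever the current state. Hence $V=\xi/4+\text{const}$ and $w=\iota/\beta\in L$. The instance belongs to $\mathfrak M(d,\kappa)$.

Put $\zeta=\iota/\beta-1$ and $\tau=\mathbb E\zeta^2=(1-\beta)/\beta$. We divide all gradients by the common factor $\gamma/\{4(1-\gamma)\}$ and discard a function of $x$ alone. Formula (1) then becomes
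$$\mathcal V(F)=\min\{\sigma^2(h):h\in(1+\zeta)\xi'+L^\perp\otimes F\}.\tag{7}$$
Under the data distribution, $s$, $\iota$, $\xi'$ and the pair $(t,z')$ are mutually independent. The pair has density $W$ with respect to the uniform law.

**Bounding $\mathcal V_{\rm lin}$ from above.** Let $G_*=1/(\lambda W)$ and $h=\xi'\{1+\zeta G_*(t,z')\}$. Fix $s'$ and consider
$$h-(1+\zeta)\xi'=\xi'\zeta\,\{G_*(t,z')-1\}$$
as an element of $\mathcal L_2(\mu)$. It is orthogonal to all functions of $(t,\xi)$, because $\mathbb E\zeta=0$. It is orthogonal to $\zeta$, because each column of $G_*$ has average one. So it lies in $L^\perp$, and $h$ is feasible in (7) for $F=\mathbb R^{\mathcal S}$. As $Ph=0$,
$$\mathcal V_{\rm lin}\le1+\tau\operatorname{Av}[WG_*^2]=1+\tau/\lambda.\tag{8}$$

**Bounding $\mathcal V(F)$ from below.** Let $\dim F\le k+1$, let $h$ be feasible in (7), and define
$$G(t,z')=\tau^{-1}\,\mathbb E[\zeta\xi'h\mid t,z'].$$
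Replacing $h$ by $\bar h$ leaves $G$ unchanged, since $\xi'$ has mean zero and is independent of $(x,z')$. The conditional Cauchy–Schwarz inequality therefore gives
$$\sigma^2(h)\ge\tau\operatorname{Av}[WG^2].\tag{9}$$

We have $h\in\mathbb R^{\mathcal X}\otimes F$. So each row of $G$ lies in the image of $F$ under the map $f\mapsto f(\cdot,1)-f(\cdot,-1)$. This map kills the constants, and hence $\operatorname{rank}G\le k$.

Since $\zeta\in L$, feasibility gives $\sum_x\mu(x)\zeta(x)h(x,s')=\tau\xi'$ for every $s'$. Hence $\operatorname{Av}[G]=1$. By the Cauchy–Schwarz inequality and (6),
$$1=\operatorname{Av}[(1-\Psi)G]+\operatorname{Av}[\Psi G]\le D\sqrt{\lambda\operatorname{Av}[WG^2]} .$$
Combining this with (8) and (9) yields
$$\mathcal V_{\rm lin}/\mathcal V(F)\le(1+\lambda/\tau)D^2\tag{10}$$
for every $F$ with at most $k$ targets. Letting $\beta\to0$ completes the proof. □

In (10) we have $\lambda\le\kappa$, and the density ratio is at most $1+\tau$. So the bound holds within any prescribed factor greater than one on instances whose density ratio is bounded independently of $d$ and $k$.

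### B.2. Correlation of a Reciprocal with Parity

**Lemma B.2.** *Let $j\ge3$ and let $H_1,\dots,H_{2j}$ be independent uniform signs. Put*
$$K=\tfrac12\sum_iH_i,\qquad\chi=\prod_iH_i,\qquad y=\frac{j^2}{\kappa-1}.$$
*Then*
$$\frac{|\mathbb E[\chi/(y+K^2)]|}{\mathbb E[1/(y+K^2)]}\ge\frac1{\cosh(j^*\eta)} .$$

*Proof.* We have $\chi=(-1)^{j-K}$. For $|i|\le j$, the probability that $K=i$ is proportional to
$$\alpha_i=\frac{(j!)^2}{(j-i)!\,(j+i)!}\le1 .$$
The ratio in the lemma is thus $|S_-|/S_+$, where $S_\pm=\sum_{|i|\le j}(\pm1)^i\alpha_i\,y/(y+i^2)$.

**Evaluating $S_-$.** For $1\le i\le j$,
$$\prod_{1\le l\le j,\ l\ne i}(l^2-i^2)=(-1)^{i-1}\frac{(j-i)!\,(j+i)!}{2i^2}.$$
So the rational function $y^{-1}\prod_{l=1}^j(1+y/l^2)^{-1}$ has residue $2(-1)^i\alpha_i$ at $y=-i^2$, and residue $1$ at $y=0$. Its partial fraction expansion gives
$$S_-=\prod_{l=1}^j(1+y/l^2)^{-1}.\tag{11}$$

**Bounding $S_+$.** Let $r_l(y)=\{1+y/(l-\frac12)^2\}/(1+y/l^2)$. By partial fractions, there are constants $c_i$ with
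$$\prod_{l=1}^jr_l(y)=1+\sum_{i=1}^j\frac{2c_iy}{y+i^2}.$$
The product formulas for $\cosh$ and $\sinh$, and the expansion of $\coth$, give
$$\prod_{l=1}^\infty r_l(y)=\pi\sqrt y\coth(\pi\sqrt y)=1+\sum_{i=1}^\infty\frac{2y}{y+i^2}.$$
Comparing residues at $y=-i^2$ for $1\le i\le j$, we find
$$c_i=\prod_{l>j}\frac{1-i^2/l^2}{1-i^2/(l-\frac12)^2}\ge1\ge\alpha_i .$$
Hence $S_+\le\prod_{l=1}^jr_l(y)$. Together with (11), this gives
$$\frac{S_+}{S_-}\le\prod_{l=1}^j\left\{1+\frac{j^2}{(\kappa-1)(l-\frac12)^2}\right\}.\tag{12}$$

**Comparing with a Chebyshev polynomial.** Factoring $T_{j^*}$ over its zeros and using $T_{j^*}(1)=1$, we have
$$\cosh(j^*\eta)=T_{j^*}\Big(1+\frac2{\kappa-1}\Big)=\prod_{l=1}^{j^*}\left\{1+\frac1{(\kappa-1)\sin^2\frac{(2l-1)\pi}{4j^*}}\right\}.$$
Since $j^*\ge\pi j/2$, we have $\sin\frac{(2l-1)\pi}{4j^*}\le(l-\frac12)/j$. So the first $j$ factors dominate those in (12), and the remaining factors exceed one. □

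### B.3. Proof of Theorem 3.4

We may assume $d-3\ge8j^2$, since otherwise the claimed bound exceeds one.

**Composing with Hadamard matrices.** Let $N$ be a power of two, possibly one. Let $H$ be the Kronecker product of a Hadamard matrix of order $N$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Then $H$ has entries $\pm1$, rank $N$, zero row and column sums, and $\|H\|_\circ=N^{-1/2}$.

For $m\ge1$, let $\mathcal Z=\{1,\dots,2N\}^m$ and $H_i(t,z)=H(t_i,z_i)$. Along every row and every column, $(H_1,\dots,H_m)$ is uniformly distributed on $\{\pm1\}^m$. Any positive function $W$ of these signs therefore has the rearrangement property in Lemma B.1.

The matrix $\chi=\prod_iH_i$ is a Kronecker power of $H$, so $\|\chi\|_\circ=N^{-m/2}$. Take $\Psi=\theta\chi$ with $\theta=\operatorname{Av}[\chi/W]/\lambda\in[-1,1]$. Then $\operatorname{Av}[(1-\Psi)^2/W]=\lambda(1-\theta^2)$. In each case below $\max W=\kappa\min W$, so $\lambda\min W\ge1/\kappa$. Lemma B.1 gives
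$$\sqrt{e(d,\kappa,k)}\le\sqrt{1-\theta^2}+\sqrt{\kappa k}\,N^{-m/2}\qquad\text{if }\operatorname{rank}W\le d-2.\tag{13}$$

**The cases $j=1,2$.** Let $m=j$, $\delta=\frac{\kappa-1}{\kappa+1}$ and $W=1+\frac\delta j\sum_iH_i$. Then $\operatorname{rank}W\le1+jN$. Direct calculation gives $\theta=-\delta$ for $j=1$ and $\theta=\delta^2/(2-\delta^2)$ for $j=2$. In both cases
$$|\theta|=1/T_j(1/\delta)=1/\cosh(j\eta).$$
Take the largest $N$ with $jN\le d-3$. Then $N^{-m}\le\{2j/(d-3)\}^j$, and (13) implies the claim.

**The case $j\ge3$.** Let $m=2j$ and
$$W=\frac{j^2}{\kappa-1}+\Big(\frac12\sum_{i=1}^{2j}H_i\Big)^2 .$$
This is a linear combination of the all-ones matrix and the matrices $H_iH_{i'}$ with $i<i'$, each of rank $N^2$. Hence $\operatorname{rank}W\le1+2j^2N^2$. Lemma B.2 gives $\sqrt{1-\theta^2}\le\tanh(j^*\eta)$. Take the largest $N$ with $2j^2N^2\le d-3$. Then $N^{-m}\le\{8j^2/(d-3)\}^j$, and (13) again implies the claim. □

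### B.4. Proofs of the Consequences

**Proof of Corollary 3.5.** Part (i) combines Theorems 3.3 and 3.4 at $j=1,2$, using $\tanh\eta=2\sqrt\kappa/(\kappa+1)$.

For part (ii), the definition of $\ell$ says that
$$\tanh(\ell\eta)<\sqrt{1-\varepsilon}\le\tanh((\ell+1)\eta).$$
Theorem 3.3 with $j=\ell+1$ gives the upper bound. The lower bound is trivial if $\ell=0$. Otherwise $j=\ell'$ satisfies $j\ge1$ and $j^*\le\ell$, so Theorem 3.4 gives
$$k^*\ge\frac{\{\sqrt{1-\varepsilon}-\tanh(\ell\eta)\}^2}{\kappa}\left(\frac{d-3}{8j^2}\right)^j .$$
For $\kappa\ge4$ and $\varepsilon\le1/4$ we have $\tanh^2\eta\le16/25<1-\varepsilon$, so $\ell\ge1$. In this range $\ell'\asymp\ell$, $\eta\asymp\kappa^{-1/2}$ and $\operatorname{arcosh}(\varepsilon^{-1/2})\asymp\log(1/\varepsilon)$, which gives the last claim. □

**Proof of Proposition 3.6.** For (i), take $j=\lfloor\sqrt{(d-3)/32}\rfloor$. For large $d$ this is at least $\sqrt d/6$, so $k\le2^j$. Since $j^*\le2j$ and $\eta\le2/\sqrt{\kappa-1}$, Theorem 3.4 gives
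$$\sqrt{e(d,d^2,k)}\le\frac{4j}{\sqrt{d^2-1}}+d\,2^{-j/2}=O(d^{-1/2}).$$

For (ii), let $\mathcal Z=\mathbb Z/N\mathbb Z$ and
$$W(t,z)=\frac1{\kappa-1}+\sin^2\frac{\pi(t-z)}N .$$
This circulant matrix has rank at most three and satisfies $\max W\le\kappa\min W$. Let $\Psi$ be the identity matrix, so that $\|\Psi\|_\circ=1/N$. We have $\lambda\ge(\kappa-1)/N$ and $\sum_{i=1}^{N-1}\sin^{-2}(\pi i/N)=(N^2-1)/3$. Lemma B.1 gives
$$\sqrt{e(5,\kappa,k)}\le\frac N{\sqrt{3(\kappa-1)}}+\sqrt{\frac kN}.$$
Both terms tend to zero for $N=\lceil(k\sqrt\kappa)^{1/2}\rceil$. □

**Proof of Proposition 3.7.** Since $F_0\subseteq F_{\rm fwd}$, Theorem 3.3 shows that the infimum is at least $4\kappa/(\kappa+1)^2$.

For the converse, use the instance of Lemma B.1 with the $2\times2$ matrix $W=1+\delta H$, where $N=1$ and $\delta=\frac{\kappa-1}{\kappa+1}$. Its feature dimension is four. Its features and target policy depend on the state only through $\xi$, so $F_{\rm fwd}=\operatorname{span}(1,\xi)$.

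The matrix $G$ in (9) then does not depend on $z'$. Hence $\operatorname{Av}[WG^2]=\operatorname{Av}[G^2]\ge1$. By (8) and (9),
$$\frac{\mathcal V_{\rm lin}}{\mathcal V(F_{\rm fwd})}\le\frac1\tau+\frac1\lambda .$$
As $\beta\to0$, the right side tends to $1/\lambda=1-\delta^2=4\kappa/(\kappa+1)^2$. □
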